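# Auditing Past Recommendations: Minimax Key Term Selection in Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender learns from feedback on items and from questions about *key terms*. For this problem, Liu, Li, Dai and Lui (KDD 2025) proved a regret bound of $O(\sqrt{dT\log T})$ in dimension $d$ over $T$ rounds. We improve that bound under the same assumptions and conversation budget. With at most $K$ arms per round, possibly chosen adaptively, our algorithm CLAP has regret
$$O\big(\min\{d\log(1+K/d),\,d^2\}^{1/4}\sqrt T\big).$$
The factor $\sqrt{\log T}$ disappears for every $K$, and the regret is $O(K^{1/4}\sqrt T)$ in every dimension. We prove a lower bound that matches up to a constant.

We also determine the value of a larger vocabulary. With $q\ge d/\log N$ conversations per round and the best set of $N$ key terms, where $d^2\le N\le 2^d$, the minimax regret for $T\ge\max\{d,d^2/q\}$ is
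$$\Theta\big(\min\{d\log(1+K/\log N),\,d^2\}^{1/4}\sqrt{dT/q}\big).$$

## 1 Introduction

A recommender that meets a new user must learn the user's tastes while serving them. Linear contextual bandits model this task by treating items as arms whose mean rewards are linear in an unknown preference vector. Conversational contextual bandits [19] also let the agent ask about key terms, such as genres. The user's patience is limited, so the choice of questions matters.

Liu et al. [15] proposed two ways to choose them. CLiSK perturbs the key terms, and CLiME asks about the least explored directions. Both make the smallest eigenvalue of the design matrix grow linearly, which gives regret $O(\sqrt{dT\log T})$, plus an additive term for CLiSK. Their work leaves two issues open.

- **Optimality at the budget actually used.** Their lower bound $\Omega(\sqrt{dT})$ concerns agents that ask at most one question per round. CLiME asks up to order $d$ questions per round, and the perturbed key terms of CLiSK have norm of order $\sqrt d$.
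- **The role of the vocabulary.** CLiME assumes that every direction is close to some key term. This requires exponentially many key terms, although an orthonormal basis gives the same eigenvalue growth. An eigenvalue analysis cannot show whether the extra terms help.

We resolve both issues by spending conversations on *audits*. An audit takes a past round and asks the questions needed to find a nearly best arm of that round. The agent then corrects its preference estimate by one perceptron step. Our contributions are as follows.

- We give the algorithm CLAP (Conversational Learning with an Audited Perceptron). Its regret bound holds for every spanning key term set, conversation rate and horizon (Theorem 1). It improves the bounds for both CLiME and CLiSK (Corollary 1).
- We prove a lower bound for every key term set and conversation budget (Theorem 2).
- We deduce minimax rates up to constants (Corollary 2). For example, with two arms and $d$ conversations per round, the rate is $\sqrt T$ for the vocabularies assumed by CLiME. It is $(d/\log d)^{1/4}\sqrt T$ for the best vocabulary of $d^2$ terms.

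## 2 Problem Formulation

The user has an unknown preference vector $\theta\in\mathbb R^d$. Each arm $a$ in a finite set $\mathcal A$ has a feature vector $x_a$ and mean reward $\mu_a=\langle x_a,\theta\rangle$. In round $t$ the agent sees a set $\mathcal A_t\subseteq\mathcal A$ of at most $K$ arms, where $K\ge2$. It plays $a_t\in\mathcal A_t$ and observes $\mu_{a_t}$ plus noise. The regret is
$$\mathrm R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t}\Big).$$

Before or after playing, the agent may hold conversations. In each one it picks a key term $k$ from a finite set $\mathcal K$ and observes $\tilde r=\langle\tilde x_k,\theta\rangle$ plus noise. The agent has *rate* $q$ if it holds at most $qt$ conversations by the end of each round $t$.

Unless stated otherwise, arm sets are *adaptive*: $\mathcal A_t$ may depend on $\theta$, on everything observed in earlier rounds, and on private randomness. The confidence-set analysis of [15] allows this generality.

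**Assumption 1.** All $x_a$ and $\tilde x_k$ are unit vectors, and $\|\theta\|\le1$.

**Assumption 2.** Each noise term is centered and 1-sub-Gaussian given the past.

**Assumption 3.** For some $c_0>0$, every unit vector $x$ satisfies $\max_k|\langle\tilde x_k,x\rangle|\ge c_0$.

These are the assumptions of [15], where $c_0$ is close to 1. We allow any $c_0>0$.

By separation, Assumption 3 says that the convex hull of the vectors $\pm\tilde x_k$ contains the ball of radius $c_0$. So for each unit vector $x$, linear programming yields a distribution $\nu_x$ on pairs $(\omega,k)\in\{\pm1\}\times\mathcal K$ with
$$\mathbb E_{\nu_x}[\omega\tilde x_k]=c_0x.\tag{1}$$

Call $(c_0,v)$ *admissible* if Assumption 3 holds with $c_0$, some distribution $\pi$ on $\mathcal K$ has $M_\pi:=\mathbb E_\pi[\tilde x_k\tilde x_k^\top]\succeq I/v$, and $L:=c_0^2v\in[1,d]$. Two choices are always available.

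- Given $c_0$, the pair $(c_0,d/c_0^2)$ is admissible. Indeed, (1) gives $\mathbb E_{\nu_{e_i}}[\tilde x_k\tilde x_k^\top]\succeq c_0^2e_ie_i^\top$, and we average over $i$.
- Given $\pi$ and $v$, the pair $(v^{-1/2},v)$ is admissible, because $\max_k\langle\tilde x_k,x\rangle^2\ge x^\top M_\pi x$.

CLiSK works in the *smoothed model*, which does not need Assumption 3. Each conversation comes with fresh, observed perturbations $\varepsilon_k$. Their coordinates are independent $\mathcal N(0,\rho^2)$ variables conditioned to lie in $[-R_0,R_0]$, and the answer has mean $\langle\tilde x_k+\varepsilon_k,\theta\rangle$. In this model we take $L=1$ and $v=C(1+R_0)^2R_0^2/\varsigma^4$, where $\varsigma^2$ is the variance of one coordinate and $C$ is a large absolute constant.

Our rates are expressed through
$$\Lambda(L)=\min\{d,\log(1+K/L)\},\qquad \kappa(L)=d\,\Lambda(L).$$
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|X\|_{\psi_p}=\inf\{u>0:\mathbb Ee^{|X/u|^p}\le2\}$ for $p=1,2$.

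## 3 Algorithm Design

### 3.1 Intuition Overview

With $qn$ conversations, the agent can locate $\theta$ within distance $D\approx\sqrt{dv/(qn)}$. Adaptive arm sets can point along the estimation error, so a greedy agent may lose about $D$ per round. Such arm sets, however, also show the agent where its error lies.

Suppose the agent audits $J$ of the next $n$ rounds. The perceptron reduces the average loss to about $D/\sqrt J$, plus the error of an audit. An audit with $qn/J$ conversations has error about $\sqrt{v\Lambda(L)J/(qn)}$. The two terms balance at $J\approx\sqrt{d/\Lambda(L)}$.

### 3.2 Key Term Selection

The first routine explores all directions.

> **Estimate$(B)$.** Ask about $\lfloor B\rfloor$ independent key terms $k\sim\pi$. Return the average of $\tilde r\,M_\pi^{-1}\tilde x_k$.
>
> In the smoothed model, ask about one fixed key term $k$ each time and average $\tilde r\,\varepsilon_k/\varsigma^2$ instead.

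Empty averages are zero throughout. The second routine makes a shortlist of $m$ arms. It then uses (1) to simulate pulls of these arms inside median elimination [7].

> **Audit$(S,B)$.**
> 1. If $|S|>m$, let $\hat\theta=\mathrm{Estimate}(B/2)$ and keep the $m$ arms with the largest $\langle x_a,\hat\theta\rangle$. Call the remaining set $S_0$.
> 2. For $i=0,1,\dots$, while $|S_i|\ge2$:
>    - Put $B_i=(3/4)^iB/8$.
>    - For each $a\in S_i$, draw $\lfloor B_i/|S_i|\rfloor$ pairs $(\omega,k)\sim\nu_{x_a}$, ask about each $k$, and average $\omega\tilde r/c_0$.
>    - Let $S_{i+1}$ consist of the $\lceil|S_i|/2\rceil$ arms with the largest averages.
> 3. Return the remaining arm.

Each routine uses at most $B$ conversations. In the smoothed model $m=1$, so step 2 is never run.

### 3.3 Arm Selection

> **Algorithm 1: CLAP.** Set $m=\lceil L\rceil$ and $J=\lceil\sqrt{d/\Lambda(L)}\rceil$.
>
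> In rounds $t=1,\dots,J$, play $\mathrm{Audit}(\mathcal A_t,q/2)$.
>
> For $n=J,2J,4J,\dots$, run the following *epoch* on rounds $n+1,\dots,2n$.
> 1. Let $w_1$ be the projection of $\mathrm{Estimate}(qn/4)$ onto the unit ball. Put $\eta=\sqrt{dv/(qnJ)}$.
> 2. For each block $j=1,\dots,J$:
>    - For $n/J$ rounds, play $a_t\in\arg\max_{a\in\mathcal A_t}\langle x_a,w_j\rangle$.
>    - After the last of these plays, draw a round $\tau$ uniformly from the block.
>    - Let $\hat a=\mathrm{Audit}(\mathcal A_\tau,qn/(2J))$ and $w_{j+1}=w_j+\eta(x_{\hat a}-x_{a_\tau})$.

The update is the preference perceptron of Shivaswamy and Joachims [16], with the audit supplying the improved arm. Since $\tau$ is drawn after the block, the environment cannot anticipate it.

### 3.4 Conversation Frequency

By the end of round $t$, audits have used at most $qt/2$ conversations. The estimates that open the epochs have used at most $\sum_{n\le t}qn/4\le qt/2$, where $n$ runs over the epoch lengths. So CLAP has rate $q$.

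CLAP does not need to know $T$. Its running time is polynomial in $d$, $K$, $|\mathcal K|$ and the number of interactions.

## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Regret Analysis of CLAP

In this subsection, either $(c_0,v)$ is admissible or we are in the smoothed model. Lemmas 1 and 3 hold conditionally on the history before the routine is called.

**Lemma 1.** Let $\hat\theta=\mathrm{Estimate}(B)$.

(a) For each unit vector $x$, $\big\|\min\{2,|\langle x,\hat\theta-\theta\rangle|\}\big\|_{\psi_2}\le C\sqrt{v/B}$.

(b) For $\ell\ge0$, with probability at least $1-2e^{-\ell}$, $\min\{2,\|\hat\theta-\theta\|\}\le C\sqrt{v(d+\ell)/B}$.

The cost of discarding arms depends only on the fraction that is kept.

**Lemma 2.** Let $S$ be a fixed set of arms with possibly dependent estimates satisfying $\|\hat\mu_a-\mu_a\|_{\psi_2}\le\sigma$. Let $S'$ consist of $m$ arms with the largest estimates, with ties broken arbitrarily. Then
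$$\Big\|\max_{a\in S}\mu_a-\max_{a\in S'}\mu_a\Big\|_{\psi_2}\le2\sigma\sqrt{\log_2(2|S|/m)}.$$

**Lemma 3.** If $|S|\le K$ and $m=\lceil L\rceil$, then $\hat a=\mathrm{Audit}(S,B)$ satisfies
$$\Big\|\max_{a\in S}\mu_a-\mu_{\hat a}\Big\|_{\psi_2}\le C\sqrt{v\Lambda(L)/B}.$$

**Lemma 4.** The regret of an epoch of length $n$ has $\psi_2$-norm at most $C\kappa(L)^{1/4}\sqrt{vn/q}$.

Summing over epochs gives the main upper bound.

**Theorem 1 (Regret of CLAP).** Let $q>0$, $T\ge1$ and $\delta\in(0,1)$.

(a) With probability at least $1-\delta$,
$$\mathrm R(T)\le C\,\kappa(L)^{1/4}\sqrt{\frac{vT\log(2/\delta)}{q}}.$$
Moreover, $\mathbb E\,\mathrm R(T)\le C\kappa(L)^{1/4}\sqrt{vT/q}$.

(b) Suppose CLAP is run with $J=m=1$. Then $\mathrm R(T)\le C\sqrt{vT(d+\log(1/\delta))/q}$ with probability at least $1-\delta$. If the arm sets are fixed in advance, then also $\mathbb E\,\mathrm R(T)\le C\sqrt{vT\min\{d,\log K\}/q}$.

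Part (b) is a routine analysis of greedy play. We include it to cover very small $\delta$ and non-adaptive arm sets.

CLiME with exploration parameter $\alpha$ has a budget of $\alpha dt/c_0^2$ conversations by round $t$ [15, proof of Lemma 5]. Its regret bound is of order $\sqrt{(T/\alpha)(d\log T+\log(1/\delta))}$ [15, Theorem 2]. Taking $v=d/c_0^2$ and $q=\alpha d/c_0^2$ in Theorem 1 gives a direct comparison.

**Corollary 1.** (a) Under the assumptions and budget of CLiME, one of the two settings of CLAP, chosen from $d,K,\delta$, satisfies with probability at least $1-\delta$
$$\mathrm R(T)\le C\sqrt{T/\alpha}\;\min\Big\{\kappa(d)^{1/4}\sqrt{\log(2/\delta)},\ \sqrt{d+\log(1/\delta)}\Big\}.$$
Here $\kappa(d)\le\min\{K,d^2\}$.

(b) In the smoothed model with the rate $b$ of CLiSK, the same bound holds with $\kappa(1)$ in place of $\kappa(d)$ and $b/v$ in place of $\alpha$. Here $v$ depends only on $\rho$ and $R_0$, and there is no additive term in $d$.

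### 4.2 Lower Bound for Conversational Bandits

The lower bound depends on the key term set through
$$W=\mathbb E\max_{k\in\mathcal K}\langle\tilde x_k,g\rangle^2,\qquad g\sim\mathcal N(0,I_d).$$
We have $\max\{1,c_0^2d\}\le W\le d$. Jensen's inequality gives $e^{W/4}\le\sqrt2\,|\mathcal K|$, so $W\le4\log(2|\mathcal K|)$. In particular, a constant $c_0$ requires exponentially many key terms.

**Theorem 2 (Regret lower bound).** Let $\mathcal K$ be any nonempty finite set of unit key terms. Let $q\ge0$, $T\ge d$ and $(1+q)T\ge d^2$, and put
$$\bar L=\frac{d+qW}{1+q}.$$
For every agent that holds at most $qT$ conversations, at times of its choice, there is an instance with standard Gaussian noise on which
$$\mathbb E\,\mathrm R(T)\ge c\,\kappa(\bar L)^{1/4}\sqrt{\frac{dT}{1+q}}.$$
There is also an instance with arm sets fixed in advance on which $\mathbb E\,\mathrm R(T)\ge c\sqrt{dT\min\{d,\log K\}/(1+q)}$. In both cases the finite set $\mathcal A$ does not depend on the agent.

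The proof plants a good arm in successive phases, as Jin [9] does for bandits without conversations. We add two ingredients. The first is a reduction to a decoding problem in which $W$ limits the energy of each question. The second is a random codebook that resists arbitrary adaptive linear queries (Lemma 6).

### 4.3 Discussion on Optimality

CLAP ignores the rewards of the arms it plays. When the vocabulary and the rate are both small, these rewards matter, and we use a second algorithm. We do not claim that it is computationally efficient.

**Proposition 1.** Some agent of rate $q$ has $\mathbb E\,\mathrm R(T)\le2+C(dvK\log K/q)^{1/4}\sqrt T$.

The *minimax regret* of a key term set is the smallest worst-case expected regret among agents of the given rate.

**Corollary 2.** Let $d\ge2$. In (a) and (b), let $q\ge1$ and $T\ge\max\{d,d^2/q\}$.

(a) Every key term set that satisfies Assumption 3 with constant $c_0$ has minimax regret $\Theta(\kappa(d)^{1/4}\sqrt{dT/q})$.

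(b) Let $d^2\le N\le2^d$ and $L_N=\min\{d,\log N+d/q\}$. Every set of at most $N$ key terms has minimax regret $\Omega(\kappa(L_N)^{1/4}\sqrt{dT/q})$. Some such set attains this bound up to a constant when $q\log N\ge d$ or $K\ge L_N^2$, and up to a factor $O(\log^{1/4}K)$ otherwise.

(c) In the smoothed model with constant $b,\rho,R_0$, the minimax regret is $\Theta(\kappa(1)^{1/4}\sqrt T)$ when $K\ge\log^2(2|\mathcal K|)$ and $T/d$ exceeds a suitable constant.

Table 1 treats $\alpha,b,\rho,R_0,\delta$ as constants. "Rich" means that $c_0$ is constant, and $\Theta$ marks a minimax rate.

| Algorithm | Conversation rate | Regret |
|---|---|---|
| LinUCB [1] | $0$ | $O(d\sqrt T\log T)$ |
| Repair-IX [9], $K\le d$ | $0$ | $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$ |
| CLiME [15] | order $d$, rich | $O(\sqrt{dT\log T})$ |
| CLiSK [15] | $b$, smoothed | $O(\sqrt{dT\log T}+d)$ |
| **CLAP** | $1$, rich | $\Theta(\kappa(d)^{1/4}\sqrt{dT})$ |
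| **CLAP** | order $d$, rich | $\Theta(\kappa(d)^{1/4}\sqrt T)$ |
| **CLAP** | $d$, best $N$ terms | $\Theta(\kappa(\log N)^{1/4}\sqrt T)$ |
| **CLAP** | $b$, smoothed | $O(\kappa(1)^{1/4}\sqrt T)$ |

*Table 1: Regret bounds for adaptive arm sets.*

The benefit of a large vocabulary is specific to adaptive arm sets. If the arm sets are fixed in advance and $q\ge1$, Theorems 1(b) and 2 show that an orthonormal basis is already optimal up to a constant.

## 5 Related Work

Zhang et al. [19] introduced conversational contextual bandits, and Wang et al. [18] studied explorative key term selection. Liu et al. [15] is the closest work. We use their model and their smoothed key terms, which build on Kannan et al. [10]. Zou et al. [20] treat generalized linear rewards with key term comparisons. Their bounds do not exploit the number of arms per round.

Without conversations, Li et al. [14] determined the regret for arm sets fixed in advance, up to iterated logarithms. For adaptive arm sets, Jin [9] found the factors $K^{1/4}$ and $(d\log K)^{1/4}$, up to logarithms, using algorithms that do not run in polynomial time. That work corrects an estimate along offered arms and enumerates the possible sequences of corrections. Conversations let us find corrections directly, because past arm sets can be revisited. The phases, the Gaussian planting and the precision accounting in our lower bound follow [9]. Our codebook replaces its product construction for large $K$.

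Several other components are classical. Besides the preference perceptron [16] and median elimination [7], we sample rounds for feedback as in label-efficient prediction [4]. Representation (1) goes back to Elfving [6], and an audit is a transductive pure-exploration problem [8]. Gradient updates of our form also appear in online inverse optimization [3]. Proposition 1 combines EXP4 [2] with a Gaussian prior, as in PAC-Bayesian margin bounds [11].

## 6 Conclusion

Audits of past rounds improve the $O(\sqrt{dT\log T})$ guarantee for conversational bandits and attain the minimax rate for rich vocabularies. They also show that vocabulary size has a polynomial effect on regret.

Our results are theoretical, and we report no experiments. We do not determine the sharp rate for $q\ll1$ or for each individual key term set. A factor $\log^{1/4}K$ also remains in one regime of Corollary 2(b).

## A Appendix

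The standard facts (T1)–(T6) are stated in Section A.9.

### A.1 Proof of Lemma 1

Fix a unit vector $x$, and let $Y$ be its inner product with one term of the average. Given the past, $\mathbb EY=\langle x,\theta\rangle$ in both models. We claim that, for an absolute constant $C_0\ge1$,
$$\mathbb Ee^{\lambda(Y-\langle x,\theta\rangle)}\le e^{C_0v\lambda^2}\qquad\text{for }|\lambda|\le1/v.\tag{2}$$

For unit key terms, $Y=y\tilde r$ with $y=x^\top M_\pi^{-1}\tilde x_k$. Here $|y|\le v$ and $\mathbb Ey^2=x^\top M_\pi^{-1}x\le v$. Also $\mathbb E[\tilde r^2e^{|\tilde r|}\mid k]\le C_0$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\mathbb Ee^{\lambda Y}\le1+\lambda\langle x,\theta\rangle+C_0v\lambda^2$, which implies (2).

In the smoothed model, Hoeffding's lemma gives $\|\langle x,\varepsilon_k\rangle\|_{\psi_2}\le CR_0$ and $\|\tilde r\|_{\psi_2}\le C(1+R_0)$. Hence $\|Y\|_{\psi_1}\le C(1+R_0)R_0/\varsigma^2$. Since $\varsigma\le R_0$, (2) follows from (T1) and the choice of $v$.

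Iterate (2) and apply Chernoff's bound with $\lambda=\pm u/(2C_0v)$. This gives
$$\mathbb P\big(|\langle x,\hat\theta-\theta\rangle|>u\big)\le2e^{-cBu^2/v}\qquad\text{for }0<u\le2.\tag{3}$$
If $B<1$, then (3) holds trivially for small $c$, because $v\ge1$. Part (a) follows from (3) and (T1).

For (b), put $u=\sqrt{v(d\log5+\ell)/(cB)}$. If $u>2$, there is nothing to prove. Otherwise, a union bound of (3) over a $1/2$-net gives $\|\hat\theta-\theta\|\le2u$ with probability at least $1-2e^{-\ell}$, by (T2). ∎

### A.2 Proof of Lemma 2

Let $a^*$ be a best arm of $S$. Put $\Delta_a=\hat\mu_a-\mu_a$ and $Y=\min_{a\in S'}|\Delta_a|$. If $a^*\notin S'$, every $a\in S'$ has $\mu_{a^*}-\mu_a\le\Delta_a-\Delta_{a^*}$. So the loss is always at most $|\Delta_{a^*}|+Y$.

We have
$$\mathbb Ee^{Y^2/\sigma^2}\le\frac1m\sum_{a\in S}\mathbb Ee^{\Delta_a^2/\sigma^2}\le\frac{2|S|}m.$$
With $p=\log_2(2|S|/m)\ge1$, Jensen's inequality gives $\mathbb Ee^{Y^2/(p\sigma^2)}\le2$. The triangle inequality finishes the proof. ∎

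### A.3 Proof of Lemma 3

The error of $\hat a$ is the sum, over all stages, of the drop in the best remaining mean.

*Shortlist.* This stage runs only if $K>m\ge L$. The kept arms are also top arms for the estimates clipped to $[-1,1]$, whose errors are controlled by Lemma 1(a). By Lemma 2, the drop has $\psi_2$-norm at most $C\sqrt{v\log(2K/m)/B}$. The drop is also at most $2\min\{2,\|\hat\theta-\theta\|\}$. With Lemma 1(b), its norm is therefore at most
$$C\sqrt{v\min\{d,\log(2K/m)\}/B}.\tag{4}$$
This is at most $C\sqrt{v\Lambda(L)/B}$.

*Halving.* By (1), a simulated pull $\omega\tilde r/c_0$ has conditional mean $\mu_a$. It is conditionally sub-Gaussian with variance proxy $2/c_0^2$. Given $S_i$, each average thus has error of $\psi_2$-norm at most $Cc_0^{-1}\sqrt{|S_i|/B_i}$. This includes empty averages, since then $|S_i|>B_i$ and $|\mu_a|\le1$.

While $|S_i|\ge2$, we have $|S_i|\le2^{1-i}|S_0|$. By Lemma 2, the drops have total norm at most
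$$C\sum_{i\ge0}(2/3)^{i/2}\sqrt{\frac{|S_0|}{c_0^2B}}\le C\sqrt{\frac vB\min\Big\{\frac KL,2\Big\}}\le C\sqrt{\frac{v\Lambda(L)}B}.\qquad∎$$

### A.4 Proof of Lemma 4

Write $\Lambda=\Lambda(L)$ and $\sigma^2=v/(qn)$. Since $1/d\le\Lambda\le d$, we have $J\le d$ and $\sqrt{d/\Lambda}\le J\le2\sqrt{d/\Lambda}$. Hence
$$\sigma^2d=\eta^2J,\qquad\sigma\le\eta\le\sigma\kappa(L)^{1/4},\qquad\sigma^2J\Lambda\le4\eta^2.\tag{5}$$

In block $j$, let $Y_j$ be the regret of the audited round, $\bar Y_j$ the average regret of the block, and $\zeta_j\ge0$ the error of the audit. Given the history just before $\tau$ is drawn, $Y_j$ has mean $\bar Y_j$. By Lemma 3 and (5), $\zeta_j$ has conditional $\psi_2$-norm at most $C\eta$.

*The audited rounds.* Let $g_j=x_{\hat a}-x_{a_\tau}$. Then $\langle\theta,g_j\rangle=Y_j-\zeta_j$. Also $\langle w_j,g_j\rangle\le0$, because $a_\tau$ is greedy. Therefore
$$\|w_{j+1}-\theta\|^2\le\|w_j-\theta\|^2-2\eta Y_j+2\eta\zeta_j+4\eta^2.$$
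With $U=\|w_1-\theta\|^2+2\eta\sum_j\zeta_j+4\eta^2J$, this gives
$$\max_j\|w_j-\theta\|^2\le U,\qquad\sum_jY_j\le U/(2\eta).\tag{6}$$

Fix $\ell\ge1$. By Lemma 1(b) and (5), $\|w_1-\theta\|^2\le C\eta^2(J+\ell)$ except with probability $2e^{-\ell}$. Since $\mathbb E[e^{\zeta_j/(C\eta)}\mid\text{past}]\le e$, we have $\sum_j\zeta_j\le C\eta(J+\ell)$ except with probability $e^{-\ell}$. Thus
$$U\le D^2:=C\eta^2(J+\ell)$$
except with probability $3e^{-\ell}$.

*The other rounds.* Every round of block $j$ has regret at most $2\|w_j-\theta\|$. So
$$X_j=\mathbf 1\{\|w_j-\theta\|\le D\}\,Y_j/(2D)$$
lies in $[0,1]$. Let $\bar X_j$ be its conditional mean just before $\tau$ is drawn. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\sum_{i\le j}(\bar X_i/2-X_i)$ is a supermartingale. Hence $\sum_j\bar X_j\le2\sum_jX_j+2\ell$ except with probability $e^{-\ell}$.

Together with (6), this shows that with probability at least $1-4e^{-\ell}$,
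$$\sum_j\bar Y_j\le\min\{D^2/\eta+4D\ell,\ 2JD\}\le C\eta J\sqrt\ell.$$
The last step uses the first term if $\ell\le J$ and the second otherwise.

The regret of the epoch is $(n/J)\sum_j\bar Y_j$. By (T1), its $\psi_2$-norm is at most $Cn\eta$, and (5) completes the proof. ∎

### A.5 Proof of Theorem 1

Regret is nonnegative, so we may complete the last epoch by repeating an arm set.

(a) By Lemma 3, the regret of the first $\min\{T,J\}$ rounds has $\psi_2$-norm at most
$$C\min\{T,J\}\sqrt{v\Lambda(L)/q}\le C\sqrt{TJ\Lambda(L)v/q}\le C\kappa(L)^{1/4}\sqrt{vT/q}.$$
The epoch lengths double and are less than $T$. Lemma 4 and the triangle inequality give $\|\mathrm R(T)\|_{\psi_2}\le C\kappa(L)^{1/4}\sqrt{vT/q}$. Both claims follow.

(b) The epoch of length $2^i$ now uses $w_1$ throughout, so its regret is at most $2^{i+1}\|w_1-\theta\|$. Round 1 is also greedy for an estimate, and we index it by $i=-1$. Let $i_*$ index the last epoch. Apply Lemma 1(b) with $\ell_i=\log(8/\delta)+i_*-i$. With probability at least $1-\delta$,
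$$\mathrm R(T)\le C\sum_{i=-1}^{i_*}\sqrt{2^iv(d+\ell_i)/q}\le C\sqrt{vT(d+\log(1/\delta))/q}.$$

If $\mathcal A_t$ is fixed in advance, the argument for (4) with $m=1$ applies to each round. A round of epoch $i$ then has expected regret at most $C\sqrt{v\min\{d,\log K\}/(q2^i)}$. Summing proves the last claim. ∎

### A.6 Proof of Theorem 2

Put
$$s^2=\frac d{4(1+q)T},\qquad r=\min\{d,\lfloor\log_2K\rfloor\},$$
so that $ds^2\le1/4$. We begin with a standard hypercube argument, which proves the claim about arm sets fixed in advance.

**Lemma 5.** Some instance with arm sets fixed in advance has $\mathbb E\,\mathrm R(T)\ge Ts\sqrt r/4$.

*Proof.* Draw $\theta$ uniformly from $\{\pm s\}^d$. In round $t$, offer all vectors with entries $\pm r^{-1/2}$ on the coordinates $t,\dots,t+r-1$ modulo $d$ and zeros elsewhere. Each coordinate is active in at least $rT/(2d)$ rounds. Each wrong sign costs $2s/\sqrt r$.

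Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ negated, and let $\Delta_i$ be the average over $\theta$ of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(i)}})$. Whenever coordinate $i$ is active, its sign is wrong with probability at least $(1-\Delta_i)/2$. The squared norms of all observed vectors sum to at most $(1+q)T$. By (T5) and Jensen's inequality,
$$\frac1d\sum_i\Delta_i\le\sqrt{s^2(1+q)T/d}=\frac12.$$
The average regret is therefore at least $\frac{2s}{\sqrt r}\cdot\frac{rT}{2d}\cdot\frac d4$. ∎

The next lemma supplies the codebook.

**Lemma 6.** There is an absolute constant $c_*>0$ with the following property. For all $K\ge2$ and $L\ge1$, there are an integer $h$ and random unit vectors $\xi_1,\dots,\xi_K\in\mathbb R^h$ such that:

(a) With probability at least $0.99$, $|\langle\xi_a,\xi_{a'}\rangle|\le0.1$ for all $a\ne a'$.

(b) Let $\iota$ be uniform on $[K]$ and independent of $\xi$. Suppose a decoder knows $\xi$ and makes a bounded number of adaptive queries $p_i\in\mathbb R^h$, observing $y_i=\sqrt h\langle p_i,\xi_\iota\rangle+\mathcal N(0,1)$. Suppose its *energy* always satisfies
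$$\sum_i\|p_i\|^2\le\beta:=c_*(1+L/h)\log(1+K/L).$$
Then its output $\hat\iota$ differs from $\iota$ with probability at least $1/4$.

*Proof.* We will choose a large absolute constant $C_*$ and then set $c_*=\min\{1/112,\,1/(4+4C_*)\}$. Write $z_a=\sqrt h\,\xi_a$. For a fixed codebook, let $P_z$ be the law of the transcript when the observations have means $\langle p_i,z\rangle$.

**Case $K\le C_*L$.** Take $h=K$ and $\xi_a=e_a$, so (a) is immediate. We have $\beta\le c_*(1+K/L)\le1/4$. By (T5), $\frac1K\sum_a\mathrm{KL}(P_0\|P_{z_a})\le\beta/2$. So the success probability is at most $1/K+\sqrt{\beta/4}\le3/4$.

**Case $K>C_*L$.** Take $h=\lceil\sqrt{KL}\rceil$, and let the $\xi_a$ be independent and uniform on the sphere. Then
$$h\ge\max\{L,\sqrt K\},\qquad 1/h\le h/K\le2\sqrt{L/K}\le1.$$
By (T2), property (a) fails with probability at most $2K^2e^{-c\sqrt K}$. This is at most $0.01$ for large $C_*$. We prove (b) in three steps.

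*Step 1: a Gaussian reference law.* Let $\bar P$ be the mixture of $P_g$ over $g\sim\mathcal N(0,I_h)$. Under $\bar P$, the posterior of $g$ is $\mathcal N(\bar g,S)$, where
$$V=\sum_ip_ip_i^\top,\qquad S=(I+V)^{-1},\qquad\bar g=S\sum_iy_ip_i.$$
By Bayes' rule, $dP_z/d\bar P=e^{f(z)}$, where $e^f$ is the density of this posterior with respect to $\mathcal N(0,I_h)$. Explicitly,
$$f(z)=\langle S^{-1}\bar g,z\rangle-\tfrac12z^\top Vz+f_0,\qquad f_0=\tfrac12\log\det(I+V)-\tfrac12\bar g^\top S^{-1}\bar g.$$

Let $\mathcal G$ be the class of all such functions with $V\succeq0$, $\operatorname{tr}V\le\beta$ and $\|\bar g\|^2\le4\beta$. This class does not depend on the codebook. Under $\bar P$ we have $\bar{\mathbb E}\|\bar g\|^2=h-\bar{\mathbb E}\operatorname{tr}S\le\beta$. So $\bar P(f\in\mathcal G)\ge3/4$ for every codebook.

For fixed $f\in\mathcal G$, both $\|S^{-1}\bar g\|$ and $|f_0|$ are at most $C(1+\beta)^2$. A Gaussian integral gives
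$$\mathbb E_ge^{2f(g)}=\det\big(S(2I-S)\big)^{-1/2}\exp\big(\bar g^\top(2I-S)^{-1}\bar g\big)\le e^{\beta/2+4\beta}\le M:=e^{5\beta}.$$
Let $\phi(y)=\min\{e^y,M\}$, which is $M$-Lipschitz. Since $\phi(y)\ge e^y-e^{2y}/(4M)$ and $\mathbb E_ge^{f(g)}=1$,
$$\mathbb E_g\phi(f(g))\ge3/4\qquad\text{for all }f\in\mathcal G.\tag{7}$$

*Step 2: from the Gaussian to the codebook.* Define
$$\Xi=\sup_{f\in\mathcal G}\Big[\mathbb E_g\phi(f(g))-\frac1K\sum_a\phi(f(z_a))\Big].$$
It is nonnegative because $0\in\mathcal G$.

Write $g=\chi z$, where $z$ is uniform on the sphere of radius $\sqrt h$ and $\chi=\|g\|/\sqrt h$ is independent of $z$. We have $\mathbb E|\chi-1|\le\mathbb E|\chi^2-1|\le\sqrt{2/h}$ and $\mathbb Ezz^\top=I$. So, for every $f\in\mathcal G$,
$$\big|\mathbb E\phi(f(g))-\mathbb E\phi(f(z))\big|\le M\sqrt{2/h}\,\big(\|S^{-1}\bar g\|+\beta/2\big).$$

Let $\omega_a$ be independent random signs. By (T4), the expected uniform deviation between $\mathbb E\phi(f(z))$ and the codebook average is at most
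$$\frac{CM(1+\beta)^2}K\;\mathbb E\Big[\Big\|\sum_a\omega_az_a\Big\|+\Big\|\sum_a\omega_az_az_a^\top\Big\|_{\rm op}+\Big|\sum_a\omega_a\Big|\Big].$$
The first and third terms have expectation at most $\sqrt{hK}$. By Bernstein's inequality and a $1/4$-net, the second exceeds $Ku$ with probability at most $2\cdot9^he^{-cK\min\{u^2,u\}}$. Since $h\le K$, its expectation is at most $C\sqrt{hK}$. Altogether,
$$\mathbb E\,\Xi\le CM(1+\beta)^2\sqrt{h/K}.$$

*Step 3: the error probability.* For a fixed codebook, (7) shows that the error probability is
$$\bar{\mathbb E}\Big[\frac1K\sum_{a\ne\hat\iota}e^{f(z_a)}\Big]\ge\bar{\mathbb E}\Big[\frac1K\sum_a\phi(f(z_a))\Big]-\frac MK\ge\frac9{16}-\Xi-\frac MK.$$
Since $\beta\le\frac1{56}\log(2K/L)$,
$$\mathbb E\,\Xi+M/K\le Ce^{7\beta}(L/K)^{1/4}\le CC_*^{-1/8}.$$
For large $C_*$ this is at most $5/16$, which proves (b). ∎

**Proof of Theorem 2.** Write $\kappa=\kappa(\bar L)$. We must find an instance with $\mathbb E\,\mathrm R(T)\ge cTs\kappa^{1/4}$. Fix a large absolute constant $C_2$, and then a much larger one, $C_1$.

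If $\sqrt\kappa\le C_1r$, Lemma 5 suffices. So assume $C_1r<\sqrt\kappa\le d$. Then $d>C_1$, $r=\lfloor\log_2K\rfloor$ and $\log(2K)\le3r\le3d/C_1$. Put
$$J=\lceil C_2d/\sqrt\kappa\rceil,\qquad\gamma^2=1/(2J).$$
Then $J\le d\le T$ and
$$\gamma^2d\ge\frac{\sqrt\kappa}{4C_2}\ge\frac{C_1}{12C_2}\log(2K).\tag{8}$$
Let $\mathcal A$ be a finite net of the unit sphere with mesh $\gamma s\sqrt d/10$.

*Step 1: the instance.* Draw $\theta\sim\mathcal N(0,s^2I_d)$. We restrict to the unit ball in Step 4. Use $J$ phases of $\lfloor T/J\rfloor$ rounds, each with a single arm set. Any leftover rounds repeat the last set.

Let $\mathcal F_j$ be generated by the agent's random seed, the transcript before phase $j$, and the variables $(G,\xi,\iota)$ of earlier phases, which are defined below. We show by induction that $\theta\mid\mathcal F_j$ is a Gaussian $\mathcal N(\bar\theta_j,\Sigma_j)$.

In phase $j$, put $A=\Sigma_j^{1/2}$. Draw $(\xi,\iota)$ from Lemma 6 with $L=\bar L$. Draw also a standard Gaussian vector $g\in\mathbb R^d$ and a standard Gaussian matrix $G'\in\mathbb R^{d\times h}$. All these draws are fresh and independent. Define
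$$u=\gamma A^{-1}(\theta-\bar\theta_j)+\sqrt{1-\gamma^2}\,g,\qquad Z=\theta-\gamma Au,\qquad G=u\xi_\iota^\top+G'(I_h-\xi_\iota\xi_\iota^\top).$$
Let $u_a=G\xi_a$, so that $u_\iota=u$. The arm set consists of the points of $\mathcal A$ nearest to $u_a/\|u_a\|$, for $a\in[K]$.

Given $\mathcal F_j$, the vector $u$ is standard Gaussian. It is jointly Gaussian with $Z$ and uncorrelated with it, so the two are independent. Hence $G$ is a standard Gaussian matrix given $(\mathcal F_j,Z,\xi,\iota)$. Thus
$$\theta=Z+\gamma AG\xi_\iota,\quad\text{where }Z,\ G,\ (\xi,\iota)\text{ are independent given }\mathcal F_j.\tag{9}$$

Given $(\mathcal F_j,G,\xi,\iota)$, the law of $\theta$ is Gaussian with covariance $(1-\gamma^2)\Sigma_j$. Each vector $x$ observed during the phase is determined by these variables and by earlier observations. So the posterior stays Gaussian, with
$$\Sigma_{j+1}^{-1}=(1-\gamma^2)^{-1}\Sigma_j^{-1}+\sum_xxx^\top.$$
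This completes the induction. The environment can compute $(\bar\theta_j,\Sigma_j)$ from the transcript and its own variables, so the rule is allowed by Section 2.

Since $(1-\gamma^2)^{-J}\le2$, we have $\operatorname{tr}\Sigma_j^{-1}\le2\big(d/s^2+(1+q)T\big)\le4d/s^2$. Also $\Sigma_j\preceq s^2I$. By Jensen's inequality,
$$A\preceq sI,\qquad\operatorname{tr}A\ge sd/2.\tag{10}$$

*Step 2: the planted arm is much better than the others.* Each of the following four events fails with probability at most $0.01$.

1. Property (a) of Lemma 6 holds.
2. For all $a,a'$, we have $|u_a^\top Au_{a'}-\langle\xi_a,\xi_{a'}\rangle\operatorname{tr}A|\le sd/100$ and $|\|u_a\|^2-d|\le d/100$.
3. $\max_a|\langle u_a,Z\rangle|\le\gamma sd/100$.
4. $\|\theta\|\le1$.

For event 2, diagonalize $A$ and apply Bernstein's inequality to the $d$ independent rows of $G$. The failure probability is at most $4K^2e^{-cd}$, which is small for large $C_1$.

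For event 3, (9) gives $\mathbb E\|Z\|^2\le\mathbb E\|\theta\|^2=ds^2$. Each $u_a$ is standard Gaussian and independent of $Z$, so the maximum has expectation at most $s\sqrt{2d\log(2K)}$. Now use Markov's inequality and (8).

Event 4 follows from Chebyshev's inequality, since $ds^2\le1/4$ and $d>C_1$.

On these events, (9) and (10) give
$$\langle u_\iota,\theta\rangle\ge0.96\gamma\operatorname{tr}A,\qquad|\langle u_a,\theta\rangle|\le0.14\gamma\operatorname{tr}A\quad(a\ne\iota).$$
After normalization, the gap is at least $0.8\gamma\operatorname{tr}A/\sqrt d\ge0.4\gamma s\sqrt d$. After rounding to $\mathcal A$, it is at least $0.2\gamma s\sqrt d$.

*Step 3: the planted arm is hard to find.* By (9), an observation of a vector $x$ has mean
$$\langle x,Z\rangle+\sqrt h\,\langle p(x),\xi_\iota\rangle,\qquad p(x)=\gamma h^{-1/2}G^\top Ax.$$
Let $B_j$ be the number of conversations in phase $j$. If $B_j\le100qT/J$, the total energy $\sum_x\|p(x)\|^2$ of the phase is at most
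$$\mathcal E=\frac{\gamma^2T}{hJ}\Big(\|G^\top A\|_{\rm op}^2+100q\max_k\|G^\top A\tilde x_k\|^2\Big).$$

Since $A^2\preceq s^2I$, the vector $sg$ has the law of $Ag$ plus an independent centered Gaussian. Jensen's inequality then gives $\mathbb E\max_k|\langle Ag,\tilde x_k\rangle|\le s\sqrt W$. By (T3),
$$\mathbb E\,\mathcal E\le\frac{C\gamma^2Ts^2}{hJ}\big(h+d+q(h+W)\big)\le\frac{Cd}{J^2}\Big(1+\frac{\bar L}h\Big)\le\frac C{C_2^2}\Big(1+\frac{\bar L}h\Big)\log\Big(1+\frac K{\bar L}\Big).$$
For large $C_2$, it follows that $\mathbb P(\mathcal E>\beta)\le0.01$.

Fix a round $t$ of the phase. Let $\hat\iota_t$ be the smallest index whose rounded vector is the arm played. Given $(\mathcal F_j,Z,G)$, a decoder that knows $\xi$ can compute the arm set and simulate the agent using the queries $p(x)$. It outputs $\hat\iota_t$, unless a query would take its energy above $\beta$, in which case it stops and outputs 1. By (9), Lemma 6(b) applies to this decoder. Therefore
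$$\mathbb P(\hat\iota_t\ne\iota)\ge0.25-0.01-\mathbb P(B_j>100qT/J).$$

*Step 4: summation.* At most $J/100$ phases have $B_j>100qT/J$. Intersect the event $\{\hat\iota_t\ne\iota\}$ with the four events of Step 2, and sum over rounds. Using (8), we get
$$\mathbb E\big[\mathrm R(T)\mathbf 1\{\|\theta\|\le1\}\big]\ge0.19\,J\lfloor T/J\rfloor\cdot0.2\gamma s\sqrt d\ge cTs\kappa^{1/4}.$$
Hence some $\theta$ in the unit ball has at least this expected regret. ∎

### A.7 Proof of Proposition 1

Play arbitrarily in round 1. Then use epochs of lengths $n=1,2,4,\dots$, and compute $w_1$ as in CLAP. Lemma 1(b) gives $\mathbb E\|w_1-\theta\|^2\le Cdv/(qn)$. Put
$$\Delta=\Big(\frac{dvK\log K}{qn^2}\Big)^{1/4},\qquad\eta=\frac\Delta K,\qquad\sigma=\frac\Delta{\sqrt{\log K}}.$$
It suffices to bound the expected regret of the epoch by $Cn\Delta$. If $\Delta>1/2$, any play does this. So assume $\Delta\le1/2$.

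Each $w\in\mathbb R^d$ is an expert that recommends its greedy arm $a_t(w)$. Start from the prior $\mathcal N(w_1,\sigma^2I)$. Let $P_t(a)$ be the normalized weight of the experts that recommend $a$. Play from
$$p_t=(1-\Delta)P_t+\Delta/|\mathcal A_t|.$$
On observing the reward $r_t$, put $\hat y_t(a)=r_t\mathbf 1\{a=a_t\}/p_t(a)$, and multiply the weight of $w$ by $e^{\eta\hat y_t(a_t(w))}$.

We have $|\eta\hat y_t(a)|\le|r_t|$ and $\sum_aP_t(a)/p_t(a)\le2K$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives, conditionally on the past and on $\mathcal A_t$,
$$\mathbb E\log\sum_aP_t(a)e^{\eta\hat y_t(a)}\le\eta\sum_aP_t(a)\mu_a+C\eta^2K.$$
The logarithms sum to the logarithm of the total final weight. Apply (T6) with the fixed comparator $Q=\mathcal N(\theta,\sigma^2I)$. Since $\hat y_t$ is unbiased, the expected regret of the distributions $P_t$ against $Q$ is at most
$$\frac{\mathbb E\|w_1-\theta\|^2}{2\sigma^2\eta}+C\eta Kn\le Cn\Delta.$$

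The expert $w=\theta+\sigma g$ loses at most $\sigma\langle g,x_{a_t(w)}-x_{a^*}\rangle$ against a best arm $a^*$. Averaged over $g$, this is at most $\sigma\sqrt{2\log K}=\sqrt2\Delta$. Uniform mixing costs at most $2\Delta$ per round. Summing over rounds and epochs proves the claim. ∎

### A.8 Proof of Corollary 2

The function $\kappa$ is nonincreasing, and $\kappa(\lambda L)\ge\kappa(L)/\lambda$ for $\lambda\ge1$. Also $\kappa(L)\ge\kappa(1)/2$ when $K\ge L^2$.

(a) Apply Theorem 1 with $v=d/c_0^2$, and Theorem 2 with $\bar L\le d$.

(b) The lower bound follows from Theorem 2, since $\bar L\le\min\{d,W+d/q\}\le CL_N$.

For the upper bound, let $r=\lfloor\log_5(N/(2d))\rfloor$. Include the standard basis in $\mathcal K$, which allows $v=d$. If $r\ge1$, split the coordinates into $\lceil d/r\rceil$ groups of size at most $r$, and add a $1/2$-net of the unit sphere of each group. This uses at most $d+d5^r\le N$ terms.

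Every unit vector has squared norm at least $r/(2d)$ on some group. So Assumption 3 holds with $c_0^2=\max\{1,r/8\}/d$. Since $N\ge d^2$, we obtain $L=\max\{1,r/8\}\ge c\log N$. There are three cases.

- If $q\log N\ge d$ or $K\ge L_N^2$, then $\kappa(L)\le C\kappa(L_N)$, and Theorem 1 matches the lower bound.
- Otherwise, if $K\ge L_N$, then $\kappa(L_N)\ge d\log2$ and $\kappa(L)\le d\log(1+K)$. Theorem 1 loses at most a factor $C\log^{1/4}K$.
- In the remaining case, $K<L_N\le2d/q$, so $\kappa(L_N)\ge qK/4$. Proposition 1 gives regret at most $C(qK\log K)^{1/4}\sqrt{dT/q}$.

(c) The upper bound is Theorem 1. For the lower bound, condition on all perturbations. Conversation $i$ then chooses from a known set $\mathcal K_i$ of $|\mathcal K|$ vectors of norm at most $\varrho=1+R_0\sqrt d$. Repeat Section A.6 with $q=b\varrho^2$ and $W=4\log(2|\mathcal K|)$.

The observed vectors still have total squared norm at most $(1+q)T$. So Lemma 5 and Steps 1 and 2 are unchanged. In Steps 3 and 4, use the threshold $100bT/J$ for $B_j$. Replace the key term part of $\mathcal E$ by
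$$\frac{\gamma^2}h\sum_i\max_{x\in\mathcal K_i}\|G^\top Ax\|^2,$$
where $i$ runs over the next $\lfloor100bT/J\rfloor$ conversations. This range is $\mathcal F_j$-measurable, and (T3) bounds the expectation of each maximum by $Cs^2\varrho^2(h+W)$. So the bound on $\mathbb E\,\mathcal E$ is unchanged, and the conclusion of Theorem 2 holds.

Finally, $q=\Theta(d)$ and $\bar L=O(\log(2|\mathcal K|))$. Hence $\kappa(\bar L)=\Omega(\kappa(1))$, as required. ∎

### A.9 Technical Inequalities

**(T1) Orlicz norms [17].** If $\|X\|_{\psi_2}\le\sigma$, then $\mathbb P(|X|>\sigma\sqrt\ell)\le2e^{-\ell}$. Conversely, if $\mathbb P(|X|>\sigma\sqrt\ell)\le4e^{-\ell}$ for all $\ell\ge1$, then $\|X\|_{\psi_2}\le C\sigma$. Also $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

If $\|X\|_{\psi_1}\le\sigma$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\sigma^2\lambda^2}$ for $|\lambda|\le c/\sigma$. The average of $n$ independent such variables deviates from its mean by more than $\sigma u$ with probability at most $2e^{-cn\min\{u^2,u\}}$ (Bernstein's inequality).

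**(T2) The sphere [17].** The unit sphere of $\mathbb R^h$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^h$. Over a $1/2$-net, $\|y\|\le2\max_x|\langle x,y\rangle|$. Over a $1/4$-net, $\|S\|_{\rm op}\le2\max_x|x^\top Sx|$ for symmetric $S$. If $z$ is uniform on the sphere of radius $\sqrt h$, then $\|\langle z,x\rangle\|_{\psi_2}\le C$ for every unit vector $x$.

**(T3) Chevet–Gordon and Poincaré inequalities [17, 5].** Let $G\in\mathbb R^{d\times h}$ and $g\in\mathbb R^d$ be standard Gaussian, and let $S$ lie in the ball of radius $\varrho$. Then $\sup_{x\in S}\|G^\top x\|$ has mean at most $\mathbb E\sup_{x\in S}|\langle g,x\rangle|+\varrho\sqrt h$ and variance at most $\varrho^2$.

**(T4) Symmetrization and contraction [13].** For i.i.d. $z_a$, independent random signs $\omega_a$, and an $M$-Lipschitz function $\phi$,
$$\mathbb E\sup_f\Big[\mathbb E\phi(f(z_1))-\frac1K\sum_{a=1}^K\phi(f(z_a))\Big]\le\frac{2M}K\,\mathbb E\sup_f\sum_{a=1}^K\omega_af(z_a).$$

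**(T5) Chain rule and Pinsker's inequality [12].** For adaptive linear queries $p_i$ with standard Gaussian noise,
$$\mathrm{KL}(P_z\|P_{z'})=\tfrac12\mathbb E_z\sum_i\langle p_i,z-z'\rangle^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.$$

**(T6) Variational inequality for relative entropy [5].** For probability measures $P,Q$ and a $Q$-integrable function $F$,
$$\log\int e^F\,dP\ge\int F\,dQ-\mathrm{KL}(Q\|P).$$
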